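# Number of Voronoi Partitions by $f$-Divergences on Exponential Families: A Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Inaba and Imai showed that, on every $d$-dimensional exponential family, $k$ generators induce $O(n^{(d+1)k})$ Voronoi partitions of $n$ points under the Kullback-Leibler divergence. We determine to which $f$-divergences a bound of this kind extends.

For fixed $d,k\ge2$, the number of partitions is polynomial on every exponential family if and only if $f(t)=tP(\log t)+Q(\log t)$ with polynomials $P,Q$. For every other $f$, including the Hellinger, total variation and Jensen-Shannon divergences, we construct one two-dimensional family which contains, for every $n$, a set of $n$ points whose $k^n$ labelings are all Voronoi partitions. For $k=2$ we do the same for the Fisher-Rao distance. For each $f$ of the polynomial case, we find the worst-case exponent up to a factor tending to 1 as both $d$ and $k$ grow.

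## 1 Introduction

Information geometry treats an exponential family as a manifold and offers many ways to compare two of its points. The standard ones are the $f$-divergences [3], among them the Kullback-Leibler divergence, and the geodesic distance of the Fisher metric. Each of them defines Voronoi diagrams on the manifold.

One way to solve a $k$-clustering problem exactly is to enumerate the partitions of the $n$ data points induced by Voronoi diagrams with $k$ generators. Inaba, Katoh and Imai [6] did this in the Euclidean space. Inaba and Imai [5] extended the method to the Kullback-Leibler divergence, with a bound of $O(n^{(d+1)k})$ partitions in dimension $d$. Their bound uses no special property of the potential function, so it holds on all exponential families at once.

Later work linearizes other diagrams. Nielsen, Boissonnat and Nock [8] treat Bregman divergences and their symmetrizations. Diagrams by $\alpha$-divergences were linearized on the positive orthant by Nielsen and Nock [9], and on the probability simplex by Ohara, Matsuzoe and Amari [10]. In these two works the dimension of the linearization grows with the size of the sample space, even for a subfamily with few parameters. For the Fisher metric, univariate normal distributions lead to Voronoi diagrams in the hyperbolic plane [11]. For the Hellinger or Fisher-Rao distance on a general exponential family, we know of neither a polynomial bound nor a counterexample.

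We settle this question for all $f$-divergences. Call $f$ *log-polynomial* if $f(t)=tP(\log t)+Q(\log t)$ with polynomials $P,Q$. For such $f$, the number of Voronoi partitions is polynomial on every family. For any other $f$ and any $d,k\ge2$, there is a family of dimension $d$ on which the trivial bound $k^n$ is attained for all $n$. We also identify exactly the $f$ for which the bound $O(n^{(d+1)k})$ itself holds for all $d$, $k$ and all families. It already fails for the symmetrized Kullback-Leibler divergence, whose worst-case exponent is about $2dk$ for large $d$ and $k$.

First, we fix the notation and give two lemmas on changing the base measure of a family. Next, we treat the polynomial cases, with upper and lower bounds on the exponent. Then we construct the families with $k^n$ partitions, and finally we turn to the Fisher-Rao distance. The general constructions share one plan. We place the data so that many tuples of generators are tied at every data point, and then break all the ties in prescribed ways by one small change of the base measure.

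## 2 Exponential family and $f$-divergence

### 2.1 Exponential family

Let $\mu$ be a measure on $\mathbf R^d$ which is not concentrated on a hyperplane, and put

$$\psi(\theta)=\log\int e^{\theta\cdot x}\,d\mu(x),\qquad \ell_\theta(x)=e^{\theta\cdot x-\psi(\theta)}.$$

The family with *base measure* $\mu$ consists of the distributions $\ell_\theta\,\mu$, where $\theta$ ranges over the interior $\mathcal M$ of $\{\psi<\infty\}$, assumed nonempty. Every minimal exponential family takes this form in terms of its sufficient statistic. We identify a point of $\mathcal M$ with its $\theta$-coordinate and write $E_\theta$ for the expectation. The Fisher metric is $\nabla^2\psi$.

We call the family *bounded* if $\mu$ is finite and compactly supported. An invertible affine change of $x$ only reparametrizes the family affinely, and so does multiplying $\mu$ by the exponential of an affine function.

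### 2.2 $f$-divergence and Voronoi partitions

Throughout, $f:(0,\infty)\to\mathbf R$ is convex and not affine, with $f(1)=0$. We do not assume smoothness, and $f'$ is the right derivative.

**Definition 1 ($f$-divergence)** *For $r,p\in\mathcal M$, put $D_f(r\|p)=E_p\,f(\ell_r/\ell_p)$.*

The value lies in $[0,\infty]$, and it is finite on a bounded family. The divergence of [5] is given by $f=-\log t$, its dual by $t\log t$, and their sum by $(t-1)\log t$.

**Definition 2 (Voronoi partition)** *Let $X\subset\mathcal M$ be finite. A labeling $\lambda:X\to\{1,\dots,k\}$ is a Voronoi partition if there are $r_1,\dots,r_k\in\mathcal M$ with*

$$D_f(r_{\lambda(p)}\|p)<D_f(r_j\|p)\qquad(p\in X,\ j\ne\lambda(p)).$$

*The largest number of Voronoi partitions of an $n$-point set is denoted by $\pi(n)$.*

This is the generalized primary shatter function of [4, 5]. Classes are labeled and may be empty, so $\pi(n)\le k^n$. Asymptotic notation refers to $n\to\infty$ with $f,d,k$ fixed.

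### 2.3 Changing the base measure

We call Schwartz distributions *generalized functions*, to avoid confusion with probability distributions.

**Lemma 1** *Let $F_1,\dots,F_N$ be linearly independent generalized functions on an open set $U$.*

*(a) The numbers $\langle F_i,g\rangle$ can be prescribed arbitrarily, by some $g\in C_c^\infty(U)$ depending linearly on them.*

*(b) There is a bounded open $U'\subset U$ such that, if $F_i^{(t)}\to F_i$ for each $i$, then $F_1^{(t)},\dots,F_N^{(t)}$ are eventually independent on $U'$.*

**Proof:** The map $g\mapsto(\langle F_i,g\rangle)_i$ is onto, since a nonzero vector orthogonal to its image would give a linear relation. Take $g_j$ with $\langle F_i,g_j\rangle=\delta_{ij}$. This gives (a). For (b), let $U'$ contain the supports of the $g_j$. The matrix $(\langle F_i^{(t)},g_j\rangle)$ tends to the identity. □

The next lemma puts countably many examples into one family. It is similar in spirit to the construction by Naszódi and Taschuk [7] of a convex body whose translates have infinite VC dimension.

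**Lemma 2** *Let $d\ge2$. For $i=1,2,\dots$, suppose we are given a bounded family with base measure $\mu_i$ on $\mathbf R^d$, a compact set $K_i$ of parameters, a function $f_i$, and $\delta_i>0$. Then there are one bounded family and invertible affine maps $\iota_i$ such that, on $K_i$, the map $\iota_i$ changes $D_{f_i}$ by less than $\delta_i$ and the Fisher metric by a factor within $1\pm\delta_i$.*

**Proof:** Since $d\ge2$, the closed unit ball has infinitely many disjoint caps $\{z_i\cdot x\ge1-2t_i\}$, with $|z_i|=1$ and $t_i>0$. After an affine change and a scaling, $\mu_i$ is a probability measure supported in the smaller cap $\{z_i\cdot x\ge1-t_i\}$.

The function $a_i(x)=z_i\cdot x-1+t_i$ is nonnegative on the support of $\mu_i$, and less than $-t_i$ on the support of every other $\mu_l$. For numbers $A_i\ge0$, put

$$\mu=\sum_i2^{-i}e^{-A_ia_i}\mu_i .$$

This is a finite measure on the unit ball, and

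$$2^ie^{A_ia_i}\mu=\mu_i+\nu_i,$$

where $\nu_i$ has mass at most $2^ie^{-A_it_i}$ whatever the other $A_l$ are. The family of $\mu$ is an affine reparametrization of the family of $\mu_i+\nu_i$.

As the mass of $\nu_i$ tends to 0, the potential of $\mu_i+\nu_i$ and its derivatives converge to those of $\mu_i$, uniformly on $K_i$. On the unit ball, the likelihood ratios between points of $K_i$ stay in a compact subinterval of $(0,\infty)$, so $D_{f_i}$ also converges uniformly. It suffices to take each $A_i$ large. □

A finite list of Voronoi partitions is witnessed by finitely many strict inequalities. By Lemma 2, it is therefore enough to construct a separate bounded family for each $n$.

## 3 Divergences with polynomially many partitions

### 3.1 Dimension one

The classical monotone likelihood ratio argument covers every $f$ when $d=1$.

**Theorem 1** *On a one-dimensional family, $\pi(n)=O(n^{k-1})$ for every $f$.*

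**Proof:** Let $p\le r<r'$. The ratio $L=\ell_r/\ell_p$ is nondecreasing, and $\ell_{r'}-\ell_r$ has the sign of $x-x_0$ for some $x_0$. By convexity,

$$\ell_p f(\ell_{r'}/\ell_p)\ \ge\ \ell_pf(L)+f'(L)(\ell_{r'}-\ell_r)\ \ge\ \ell_pf(L)+f'(L(x_0))(\ell_{r'}-\ell_r).$$

Integration gives $D_f(r'\|p)\ge D_f(r\|p)$. We may reflect the line, and we may exchange the two arguments by using $tf(1/t)$. Hence $D_f$ does not decrease when either point moves away from the other.

Suppose that $r<r'$ and $p<p'$, that $p$ strictly prefers $r'$, and that $p'$ strictly prefers $r$. Then $r<p<p'<r'$, and

$$D_f(r'\|p)<D_f(r\|p)\le D_f(r\|p')<D_f(r'\|p')\le D_f(r'\|p),$$

which is impossible. Thus the classes are intervals of $X$. □

### 3.2 Upper bound for log-polynomial divergences

**Definition 3 (Log-polynomial divergence)** *The function $f$ is log-polynomial of type $(m,q)$ if $f(t)=tP(\log t)+Q(\log t)$ with polynomials $P,Q$ of degrees $m,q$. All constants have degree 0.*

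Every $m\ge1$ occurs, since $t(\log t)^m-C\log t$ is convex for large $C$. For a log-polynomial $f$,

$$D_f(r\|p)=E_rP(Y)+E_pQ(Y),\qquad Y(x)=(r-p)\cdot x-\psi(r)+\psi(p).\tag{1}$$

So $D_f(r\|p)$ is a polynomial in $r$, $p$, $\psi(r)$, $\psi(p)$, the moments of order at most $m$ at $r$, and the moments of order at most $q$ at $p$. Define two exponents as follows.

| type | $e_-$ | $e_+$ |
|---|---|---|
| $m=0$, or $(m,q)=(1,0)$ | $(d-1)(k-1)$ | $(d+1)k$ |
| $m=1,\ q\ge1$ | $(2d-2)(k-1)$ | $(2d+1)k$ |
| $m\ge2$ | $\big(\binom{d-1+m}{m}-1\big)(k-1)$ | $\big(\binom{d+m}{m}+d\big)k$ |

As $d,k\to\infty$, both are asymptotic to $dk$, $2dk$ and $d^mk/m!$ in the respective rows.

**Theorem 2** *If $f$ is log-polynomial, then $\pi(n)=O(n^{e_+})$ on every $d$-dimensional family, with a constant independent of the family.*

**Proof:** We count sign patterns, as in the Euclidean case [1, 6]. For fixed $p$, (1) is a polynomial of bounded degree in the $d+\binom{d+m}m$ quantities $r$, $\psi(r)$ and $E_rx^\alpha$ $(1\le|\alpha|\le m)$. For type $(1,0)$, the $d+1$ quantities $E_rx$ and $r\cdot E_rx-\psi(r)$ suffice.

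A Voronoi partition is thus determined by the signs of $n\binom k2$ polynomials in $e_+$ variables. By Warren's theorem [13], $s$ polynomials of bounded degree in a fixed number $v$ of real variables have $O(s^v)$ sign patterns. Patterns with zeros are covered by shifting each polynomial slightly up and down. □

### 3.3 Lower bound for log-polynomial divergences

Suppose that $\mu$ has a positive continuous density. For distinct points $\theta_i$, the functions $x^\alpha\ell_{\theta_i}(x)$ are linearly independent. By Lemma 1(a), any finitely many of the numbers $E_{\theta_i}[g\,x^\alpha]$ can be prescribed by some $g\in C_c^\infty$, and $g$ is small if they are small. If $|g|<1$ and $E_\theta g=0$, then replacing $\mu$ by $(1+g)\mu$ keeps $\psi(\theta)$ and adds $E_\theta[g\,x^\alpha]$ to each moment at $\theta$. In this sense, moments at different points can be changed independently.

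We also use Cover's theorem [2]. If every $N$ or fewer of the vectors $V_1,\dots,V_s\in\mathbf R^N$ are linearly independent, then $(c\cdot V_a)_a$ takes $2\sum_{i<N}\binom{s-1}i=\Theta(s^{N-1})$ sign patterns without zeros, as $c$ varies. We say that such vectors are in general position.

**Theorem 3** *Let $f$ be log-polynomial and $d,k\ge2$. There is a bounded $d$-dimensional family with $\pi(n)=\Omega(n^{e_-})$.*

**Proof:** Fix a large $n$. We may use a base measure with unbounded support, because by (1) its restriction to a large ball preserves finitely many strict inequalities. Lemma 2 then combines all $n$.

*Ties.* Write points as $(t,y)\in\mathbf R\times\mathbf R^{d-1}$. Let $\mu$ be the product of the standard normal measure on $\mathbf R$ and a measure $\nu$. For the moment, $\nu$ is standard normal on $\mathbf R^{d-1}$. By symmetry,

$$D_f((t,z)\,\|\,(t',y))=G(|t-t'|,z,y).$$

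The function $G(\Delta,z,y)$ is strictly increasing in $\Delta$. Indeed, under $(t',y)$, the likelihood ratio has an independent factor $e^{\Delta Z-\Delta^2/2}$ with $Z$ standard normal. Increasing $\Delta$ multiplies the ratio, in law, by an independent nonconstant variable of mean 1. Jensen's inequality is strict, since an analytic convex function which is not affine is strictly convex.

Choose generic nonzero points $y_1,\dots,y_n\in\mathbf R^{d-1}$. Divide the indices evenly into groups $X_1,\dots,X_{k-1}$, and put $p_a=(j+\frac12,y_a)$ for $a\in X_j$. For any $z$, consider the generators $(1,z),\dots,(k,z)$. At $p_a$ with $a\in X_j$, generators $j$ and $j+1$ are tied and all others are strictly worse.

*The case $m=0$.* On the normal family, the argument above shows that $D_f$ is a strictly increasing function of the Euclidean distance. Any $k-1$ hyperplanes close to $t=\frac32,\dots,k-\frac12$ are the consecutive bisectors of the generators obtained from $(1,0)$ by successive reflections. They split each group independently in $\Omega(n^{d-1})$ ways, as required. From now on, $m\ge1$.

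*General position.* Put

$$V_a(z)=\Big((y_a^\alpha)_{|\alpha|\le m},\ \nabla_zG(\tfrac12,z,y_a)\Big)\in\mathbf R^N,$$

omitting the second block if $q=0$. Thus $N=\binom{d-1+m}m$ if $q=0$, and $N$ is larger by $d-1$ otherwise. In each case $(N-1)(k-1)\ge e_-$.

The first blocks are in general position because the $y_a$ are generic. If $q\ge1$, we replace $\nu$ by $(1+g_0)\nu$ to put the whole vectors $V_a(0)$ in general position. This does not affect the ties or the monotonicity of $G$. In the family of $\nu$, require

$$E_0[g_0x^\alpha]=0\quad(|\alpha|\le m+1),\qquad E_{y_a}[g_0x^\alpha]=0\quad(|\alpha|<q).$$

Then the potential and the moments of order at most $m$ keep their values and gradients at $z=0$. The forms $R_a(\xi)=E_{y_a}[g_0(\xi\cdot x)^q]$ of degree $q$ can be any sufficiently small forms.

By (1), $\nabla_zG(\frac12,0,y_a)$ changes by $\nabla R_a(-y_a)$ times the leading coefficient of $Q$. The gradient of a form of degree $q\ge1$ at a nonzero point can be any vector. So the second blocks range independently over open sets. Each $N\times N$ determinant of the $V_a(0)$ is a nonzero polynomial in these blocks, because its first block has full column rank. A generic choice gives general position.

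*Breaking the ties.* By Cover's theorem, there are $\Omega(n^{(N-1)(k-1)})$ ways to choose, for every $j$, a sign pattern of $(c\cdot V_a(0))_{a\in X_j}$ without zeros. Index these choices by $b$, and let $c_{b,j}$ realize them. Take distinct points $z_b$ so close to 0 that $c_{b,j}\cdot V_a(z_b)$ has the same signs. The points $r_{b,j}=(j,z_b)$ and $p_a$ are all distinct.

Choose $g$ with

$$E_{p_a}[g\,x^\alpha]=0\quad(|\alpha|\le q),\qquad E_{r_{b,j}}[g\,x^\alpha]=0\quad(|\alpha|<m).$$

Let $T_{b,j}(\xi)$ be $E_{r_{b,j}}[g\,(\xi\cdot x)^m]$ times the leading coefficient of $P$. These forms of degree $m$ are still free. Replace $\mu$ by $(1+\varepsilon g)\mu$, and move $r_{b,j}$ to $(j,z_b+\varepsilon v_{b,j})$.

For $a\in X_j$, the difference $D_f(r_{b,j}\|p_a)-D_f(r_{b,j+1}\|p_a)$ vanishes at $\varepsilon=0$. By (1), its derivative there is

$$T_{b,j}(-\tfrac12,z_b-y_a)-T_{b,j+1}(\tfrac12,z_b-y_a)+(v_{b,j}-v_{b,j+1})\cdot\nabla_zG(\tfrac12,z_b,y_a).$$

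Every polynomial of degree at most $m$ in $y$ equals $T(\frac12,z_b-y)$ for some form $T$ of degree $m$. Starting from $T_{b,1}=0$ and $v_{b,1}=0$, we can therefore choose $T_{b,j+1}$ and $v_{b,j+1}$ successively so that the derivative equals $c_{b,j}\cdot V_a(z_b)$ for all $a\in X_j$.

For small $\varepsilon>0$, tuple $b$ splits each $X_j$ between the labels $j$ and $j+1$ according to its sign pattern. Different $b$ give different partitions. □

## 4 Divergences with all partitions

### 4.1 An explicit example

We begin with an example for the Hellinger divergence, $f=(\sqrt t-1)^2$, and $k=2$. It uses oscillation and rational independence, as does Sontag's analytic network of infinite VC dimension [12].

Let $\mu$ live on $\mathbf R\times\{\pm1\}$, with density $\frac12(1+\sigma\sin x^2)e^{-x^2/2}/\sqrt{2\pi}$ at $(x,\sigma)$. A Gaussian integral gives

$$e^{\psi(u,v)}=e^{u^2/2}(\cosh v+W(u)\sinh v),\qquad W(u)=5^{-1/4}e^{-2u^2/5}\sin(u^2/5+c),$$

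where $c=\frac12\arctan2$. Since

$$D_f(r\|p)=2-2\exp\Big(\psi\big(\tfrac{r+p}2\big)-\tfrac{\psi(r)+\psi(p)}2\Big),$$

the point $(s,0)$ prefers $(u,2)$ to $(u,-2)$ exactly when

$$2\operatorname{artanh}\big(W(\tfrac{u+s}2)\tanh1\big)>\operatorname{artanh}\big(W(u)\tanh2\big).\tag{2}$$

Let $s_1,\dots,s_n$ be linearly independent over $\mathbf Q$. Every nontrivial integer combination of the phases $(u+s_a)^2/20+c$ is a nonconstant polynomial in $u$. By Weyl's criterion, the phases are jointly equidistributed modulo $2\pi$ as the real variable $u$ tends to $\infty$.

Hence there are arbitrarily large $u$ at which their sines have any prescribed signs and absolute values at least $\frac12$. There the left side of (2) has order $e^{-(u+s_a)^2/10}$, while the right side is $O(e^{-2u^2/5})$. So all $2^n$ labelings of the points $(s_a,0)$ are Voronoi partitions.

### 4.2 Linear independence

The next lemma is the only place where we use that $f$ is not log-polynomial. Functions equal almost everywhere are identified.

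**Lemma 3** *Suppose that $f$ is not log-polynomial, and let $n,B\ge1$. There are a nonnegative $\rho\in C_c^\infty(\mathbf R)$, positive exactly on an open interval $I$, and distinct reals $s_1,\dots,s_n,u_1,\dots,u_B$ with the following property. In the family with base measure $\rho(x)dx$, the $nB+B$ functions*

$$\ell_{u_b}\,f'(\ell_{u_b}/\ell_{s_a}),\qquad \ell_{u_b}$$

*are linearly independent on $I$.*

**Proof:** We first take $I=\mathbf R$ and let $\rho$ be the centered normal density of variance $S$. Put $H(z)=f'(e^z)$, a nondecreasing function. Up to positive constants, our functions are $e^{u_bx}$ and

$$F_{ab}(x)=e^{u_bx}H\big((u_b-s_a)x-\tfrac S2(u_b^2-s_a^2)\big).$$

An *exponential polynomial* is a finite sum $\sum_\zeta A_\zeta(z)e^{\zeta z}$ with distinct complex frequencies $\zeta$ and nonzero polynomials $A_\zeta$. These are exactly the generalized functions which satisfy a nontrivial homogeneous linear differential equation with constant coefficients.

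*Case 1: $H$ is not an exponential polynomial.* Then the generalized derivatives $H^{(B)},\dots,H^{(B+nB-1)}$ are independent. They are the limits, as $h\to0$, of the difference quotients of $H^{(B)}$ with step $h$ and orders $0,\dots,nB-1$. By Lemma 1(b), there is $h>0$ such that the translates $H^{(B)}(x+jh)$, for $nB$ consecutive integers $j$, are independent. Put

$$s_a=-\frac12-\frac{2ha}S,\qquad u_b=\frac12-\frac{2hnb}S .$$

As $S\to\infty$, we have $F_{ab}(x)\to e^{x/2}H(x+h(a+nb))$ locally in $L^1$. The operator $\mathcal D=\prod_{b=1}^B(\frac d{dx}-u_b)$ annihilates every $e^{u_bx}$, and

$$\mathcal DF_{ab}\ \to\ e^{x/2}H^{(B)}(x+h(a+nb))$$

as generalized functions. The numbers $a+nb$ are $nB$ consecutive integers, so the limits are independent. Thus the $\mathcal DF_{ab}$ are independent for large $S$. A relation among our functions can then involve only the $e^{u_bx}$, and so it is trivial.

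*Case 2: $H$ is an exponential polynomial.* If its frequencies lay in $\{0,-1\}$, we would have $f'(t)=A_0(\log t)+A_{-1}(\log t)/t$, and integration would make $f$ log-polynomial. So there is a frequency $\zeta_0\notin\{0,-1\}$.

Take $S=1$. For $u_b\ne s_a$, the function $F_{ab}$ is an exponential polynomial with the frequencies $(1+\zeta)u_b-\zeta s_a$. Regard these as linear forms in $s_1,\dots,s_n,u_1,\dots,u_B$. The form for $(a,b,\zeta_0)$ has nonzero coefficients at both $s_a$ and $u_b$. Hence it differs from the form of every other triple $(a',b',\zeta)$, and from every $u_{b'}$. For generic real values of the variables, each $F_{ab}$ therefore has a frequency which occurs in none of the other functions. Independence follows.

*Truncation.* Multiply $\rho$ by $\chi(x/R)$, where $\chi$ is smooth, $0\le\chi\le\chi(0)=1$, and $\chi$ is positive exactly on $(-1,1)$. As $R\to\infty$, the values $\psi(s_a)$ and $\psi(u_b)$ converge to their former values. So our functions converge locally in $L^1$. By Lemma 1(b), they are independent on $I=(-R,R)$ for large $R$. □

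### 4.3 The dichotomy

**Theorem 4** *Suppose that $f$ is not log-polynomial, and let $d,k\ge2$. There is a bounded $d$-dimensional family with $\pi(n)=k^n$ for every $n$.*

**Proof:** By Lemma 2, we may fix $n$. We may also assume $d=2$. For larger $d$, take the product of the base measure with the uniform measure on a cube, and set the new parameters to 0.

Let $\lambda_1,\dots,\lambda_B$, with $B=k^n$, be all maps $\{1,\dots,n\}\to\{1,\dots,k\}$. Apply Lemma 3. In this proof, $E$ and $\ell$ refer to its one-dimensional family, and $L_{ab}=\ell_{u_b}/\ell_{s_a}$. For a smooth function $g$ and $c>0$, put

$$\Phi^g_{ab}(c)=E_{s_a}\big[g\,f(cL_{ab})\big].$$

We have $cL_{ab}(x)=L_{ab}\big(x+\frac{\log c}{u_b-s_a}\big)$. A translation of $x$ thus moves the dependence on $c$ into the factor $g\ell_{s_a}\rho\in C_c^\infty$. Hence $\Phi^g_{ab}$ is smooth, even when $f$ is not. Dominated convergence in the original integral gives

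$$(\Phi^g_{ab})'(c)=E_{u_b}\big[g\,f'(cL_{ab})\big].\tag{3}$$

Write $\Phi_{ab}$ for the case $g\equiv1$. Let $\omega$ be the density of $\log L_{ab}$ under $u_b$. It is smooth, compactly supported, and positive on the interval $\log L_{ab}(I)$. With $H(z)=f'(e^z)$, (3) reads $\Phi_{ab}'(c)=\int H(z+\log c)\,\omega(z)\,dz$. Therefore

$$\beta_{ab}:=\Phi_{ab}''(1)=\int\omega\,dH>0.$$

The inequality is strict because otherwise $f'(L_{ab})$ would be constant on $I$, contrary to Lemma 3.

Again by Lemma 3, the $nB$ functions $\rho\,\ell_{u_b}\big(f'(L_{ab})-E_{u_b}f'(L_{ab})\big)$ are independent on $I$. Lemma 1(a) gives one $g\in C_c^\infty(I)$ with

$$\operatorname{Cov}_{u_b}\big(g,f'(L_{ab})\big)=-\beta_{ab}\,\lambda_b(a)\qquad\text{for all }a,b.\tag{4}$$

For small $\varepsilon>0$, let $\mu_\varepsilon$ be the measure on $\mathbf R\times\{\pm1\}\subset\mathbf R^2$ with density $\frac12(1+\varepsilon\sigma g(x))\rho(x)$ at $(x,\sigma)$. In its family, take the data points and generators

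$$p_a=(s_a,0),\qquad r_{b,j}=(u_b,\operatorname{artanh}(\varepsilon j))\quad(j=1,\dots,k).$$

Since $e^{v\sigma}=(1+\sigma\tanh v)\cosh v$, the likelihood ratio of $r_{b,j}$ to $p_a$ at $(x,\sigma)$ is $c_\sigma L_{ab}(x)$, where

$$c_\sigma=\frac{1+\varepsilon j\sigma}{1+\varepsilon^2jE_{u_b}g}=1+\varepsilon j\sigma-\varepsilon^2jE_{u_b}g+O(\varepsilon^3).$$

Using (3) and then (4), we obtain

$$\begin{aligned}
D_f(r_{b,j}\|p_a)&=\frac12\sum_{\sigma=\pm1}\Big(\Phi_{ab}(c_\sigma)+\varepsilon\sigma\,\Phi^g_{ab}(c_\sigma)\Big)\\
&=\Phi_{ab}(1)+\varepsilon^2\Big(j\operatorname{Cov}_{u_b}\big(g,f'(L_{ab})\big)+\tfrac12\beta_{ab}j^2\Big)+O(\varepsilon^3)\\
&=\Phi_{ab}(1)+\tfrac12\varepsilon^2\beta_{ab}\Big((j-\lambda_b(a))^2-\lambda_b(a)^2\Big)+O(\varepsilon^3).
\end{aligned}$$

There are finitely many triples $(a,b,j)$. So for small $\varepsilon$, the unique minimum over $j$ is at $j=\lambda_b(a)$, for all $a$ and $b$. The generators $r_{b,1},\dots,r_{b,k}$ induce the labeling $\lambda_b$. □

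Theorem 4 applies to the following divergences.

- The total variation distance, since $f$ is not analytic.
- The Jensen-Shannon divergence, since $H(z)$ is a multiple of $\log\frac{2e^z}{1+e^z}$, which does not extend to an entire function.
- The divergences with $f=(t^\alpha-1)/(\alpha(\alpha-1))$ for $\alpha\ne0,1$, which include Hellinger and $\chi^2$ up to scaling. Rényi divergences of finite positive order $\alpha\ne1$ have the same Voronoi diagrams as these.

By Lemma 2, one two-dimensional family serves for all $k$ and any given countable set of such $f$.

**Theorem 5** *(a) Fix $d,k\ge2$. The function $\pi(n)$ is polynomially bounded on every $d$-dimensional exponential family if and only if $f$ is log-polynomial.*

*(b) The bound $\pi(n)=O(n^{(d+1)k})$ holds for all $d$, $k$ and all families if and only if $f$ is log-polynomial with $m=0$ or $(m,q)=(1,0)$.*

**Proof:** Part (a) follows from Theorems 2 and 4. In (b), sufficiency follows from Theorem 2. For necessity, $f$ must be log-polynomial by (a). In the last two rows of the table, $d=4$ and $k=7$ give $e_-\ge36>35=(d+1)k$, and Theorem 3 applies. □

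## 5 Voronoi partitions by the Fisher-Rao distance

The Fisher-Rao distance is the geodesic distance of the metric $\nabla^2\psi$. We now use it in Definition 2 in place of $D_f$.

**Theorem 6** *There is a bounded two-dimensional family on which, for the Fisher-Rao distance and $k=2$, we have $\pi(n)=2^n$ for every $n$.*

**Proof:** Fix $n$, and let $\mu$ be uniform on $[-1,1]^2$. Its potential is $\psi_1(\theta_1)+\psi_1(\theta_2)$. The Fisher metric is Euclidean in the coordinates $y_i=\int_0^{\theta_i}\sqrt{\psi_1''}$. Write $\theta_i=\tau(y_i)$ and $\kappa=\tau''/\tau'$. As $\psi_1''$ is not constant, $\kappa(y_0)\ne0$ for some $y_0$.

In the $y$-plane, let $U$ be a closed disc centered at $(y_0,y_0)$ on which $\kappa(y_1)$ and $\kappa(y_2)$ have the sign of $\kappa(y_0)$. Let $U'$ be the concentric disc with one tenth of the radius.

*Ties.* Take $p_1,\dots,p_n$ on the diagonal, very close to the center. Take $2^n$ generic points $r_b\in U'$ very close to another point of the antidiagonal through the center. Let $r_b'$ be their mirror images in the diagonal. Each $p_a$ is equidistant from $r_b$ and $r_b'$. All segments from a data point to a generator have negative slope, and by genericity no two of them are collinear.

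*First variation.* Replace $\mu$ by $(1+\varepsilon g)\mu$, and put $w(\theta)=E_\theta g$. The potential becomes $\psi+\log(1+\varepsilon w)$, so the metric changes by $\varepsilon\nabla^2w+O(\varepsilon^2)$ on $U$. For distinct $p,r\in U'$, we claim that

$$\operatorname{dist}_\varepsilon(p,r)=\operatorname{dist}_0(p,r)+\frac\varepsilon2\Lambda_{pr}(w)+o(\varepsilon),\qquad\Lambda_{pr}(w)=\int\nabla^2w(\dot\theta,\dot\theta)\,dt,\tag{5}$$

where $\theta(t)$ runs along the $y$-segment from $p$ to $r$ at unit speed.

The segment itself gives the upper bound. For the lower bound, a path leaving $U$ is too long. So a shortest path stays in $U$ and has Euclidean length $L\le\operatorname{dist}_0(p,r)+O(\varepsilon)$. Let $e(t)$ be its unit tangent in the $y$-plane and $e_0$ that of the segment. Then

$$\int|e-e_0|^2\,dt=2\big(L-\operatorname{dist}_0(p,r)\big)=O(\varepsilon).$$

Hence its perturbed length is $L+\frac\varepsilon2\Lambda_{pr}(w)+o(\varepsilon)$. Since $L\ge\operatorname{dist}_0(p,r)$, (5) follows.

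*Independence.* Let $(c,s)$ be the direction of one of our segments, so that $cs<0$. Along it,

$$\det(\dot\theta,\ddot\theta)=cs\,\tau'(y_1)\tau'(y_2)\,\big(s\kappa(y_2)-c\kappa(y_1)\big)\ne0.$$

Choose an interior point of this segment which lies on no other segment. For a test function $\phi$ supported near that point, $\Lambda_{pr}(\phi)=-\int\nabla\phi\cdot\ddot\theta\,dt$. Let $\phi$ be a local defining function of the curve multiplied by a nonnegative bump. As $\ddot\theta$ is transversal to the curve, $\Lambda_{pr}(\phi)\ne0$, while the functionals of the other segments vanish at $\phi$. So the $\Lambda_{pr}$ are independent generalized functions of $\theta$ with compact support.

Put $F_{pr}(x)=\Lambda_{pr}(\theta\mapsto\ell_\theta(x))$, so that $\Lambda_{pr}(w)=\int gF_{pr}\,d\mu$. A relation $\sum c_{pr}F_{pr}=0$ on the open square extends analytically to $\mathbf C^2$. The Fourier transform of $e^{-\psi}\sum c_{pr}\Lambda_{pr}$ then vanishes, so the relation is trivial.

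*Breaking the ties.* By Lemma 1(a), choose $g$ such that all $\Lambda_{p_ar_b'}(w)$ vanish and $(\Lambda_{p_ar_b}(w))_a$ runs through $\{\pm1\}^n$ as $b$ varies. By (5), for small $\varepsilon>0$ the pairs $(r_b,r_b')$ induce all $2^n$ labelings.

For metrics close to the Euclidean one on $U$, the distances between points of $U'$ depend only on the metric on $U$, and do so continuously. Thus Lemma 2, with every $K_i=U$, combines the examples for all $n$. □

## 6 Concluding Remarks

Our lower bounds are for the worst case over exponential families, and a particular family may have far fewer partitions. For log-polynomial $f$, we have not determined the exact exponent between $e_-$ and $e_+$.

As in [5], we count partitions by arbitrary generators. Theorem 4 shows that listing all of them can amount to listing all labelings. It does not give a lower bound on the running time of other clustering algorithms, since an optimal clustering satisfies a further condition.

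**Problem 1 (Centroidal partitions)** *Suppose that $f$ is not log-polynomial, and fix $d,k\ge2$. Count only the Voronoi partitions in which each generator minimizes the sum of the divergences to its own class. Is this number polynomial in $n$ on every $d$-dimensional exponential family?*
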